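\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\title{Learning Selectivity with More Mixture Means than Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many classes a BCM neuron with $N$ synapses can be shown and still become selective for one of them. The classical theory needs linearly independent class means, and so at most $N$ classes. For Gaussian class means with a common baseline, we prove that the capacity is superlinear and changes order as the length $\beta$ of the baseline crosses $1$. For $\beta>1$, a range which includes nonnegative firing rates, a randomly initialized neuron becomes selective with up to a constant times $N\log N$ classes. For $0<\beta<1$ there is a sharp threshold at $A_*N\sqrt{2\log N}$ classes, where $A_*$ is determined by a scalar Riccati equation. Below it the neuron learns one class. Above it the neuron learns the baseline and is never selective. The results hold for the expected update, and for the classical and triplet BCM rules with small steps.
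\end{abstract}

A neuron may meet many more kinds of stimuli than it has synapses. Yet the standard selectivity theorems for the Bienenstock--Cooper--Munro rule \cite{bcm,ic} assume linearly independent stimuli. Lawlor and Zucker \cite{lz} showed that this rule is a form of online tensor decomposition, and that a triplet version tolerates any noise of finite variance within the classes. Linear independence of the class means is the one structural assumption they retain. Without it there is no formula for the fixed points, and whitening no longer makes the tensor orthogonal.

Our main result is that, for random means, the unmodified rule keeps working well past this point. We also locate the exact point at which it stops working when the means share a weak baseline. Both statements concern the whole trajectory, from an initial condition that knows nothing about the individual classes.

For neuroscience, the role of the baseline is the unexpected part. A strong baseline makes the stimuli more alike, but it gives a capacity of larger order than a weak one. The sliding threshold cancels a strong baseline and leaves the weights free to drift toward a single class. A weak baseline is itself learned, and then holds the weights in place.

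The closest earlier results concern centered random tensors of rank $K$. Sharan and Valiant \cite{sv} prove that the power method converges from a random start for $K=o(N)$. Anandkumar, Ge and Janzamin reach $K=O(N)$ with a spectral initialization \cite{agj15}, and $K=o(N^{3/2})$ from a start correlated with a component \cite{agj17}. For fourth order tensors, Ge and Ma \cite{gm} classify the local maxima above a given level, and Wu and Zhou \cite{wz} prove that power iteration is slow when $K\gg N^{3/2}$. Global algorithms reach nearly $N^{3/2}$ \cite{mss}, but they are not synaptic rules. Other Hebbian rules are studied as tensor methods in \cite{ob}, and as a source of selectivity in high dimension in \cite{ctm}. We know of no earlier capacity theorem for BCM.

The article proceeds as follows:
\begin{itemize}
\item The overcomplete input model
\item The BCM rule averaged over the means, and the constant $A_*$
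\item Statement of the capacity theorems
\item Stable points with a large objective value
\item Reduction of each response to a Riccati equation, which is the main technical step
\item Proofs of the capacity theorems, and their transfer to the online rule.
\end{itemize}

\section{Notation for Overcomplete Mixtures}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_*$ for the operator and nuclear norms. Limits are taken as $N\to\infty$. The letters $C$ and $\delta$ denote large and small positive constants, which may change from line to line. \emph{With high probability} (w.h.p.) means with probability $1-O(N^{-\delta})$. Standard facts on nets, Gaussian matrices and concentration are taken from \cite{ver}.

\subsection{Tensors and Random Means}
The input is a mixture of $K$ equally likely classes $P_k$ on $\R^N$, each with finite variance. Their means are
\[
d_k=\beta e_1+g_k,\qquad g_k\sim\mathcal N(0,I_N)\text{ independent}.
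\]
By rotation invariance the direction of the baseline does not matter. We assume $N\le K\le N^2$ and $0\le\beta\le N$, and put
\[
\kappa=K/N,\qquad \zeta=\sqrt{2\log K}.
\]
Let $D$ be the matrix with rows $d_k$. A neuron with weights $m$ has mean responses $c_k=\ip{d_k}{m}$. With $T=\frac1K\sum_k d_k^{\otimes3}$ and $M=\frac1K\sum_k d_k^{\otimes 2}$, its threshold and objective function are
\[
\theta=M(m,m)=\frac1K\sum_kc_k^2,\qquad R(m)=\frac13T(m,m,m)-\frac14\theta^2 .
\]

\begin{defin}[Triplet BCM \cite{lz}]
At each step draw a class, and three independent samples $d^{(1)},d^{(2)},d^{(3)}$ from it. Set
\begin{equation}\label{online}
m_n=m_{n-1}+\gamma_n\ip{d^{(2)}}{m_{n-1}}\bigl(\ip{d^{(3)}}{m_{n-1}}-\theta(m_{n-1})\bigr)d^{(1)} .
\end{equation}
When each $P_k$ is a point mass this is classical BCM. The \emph{expected update} is
\begin{equation}\label{flow}
\dot m=\nabla R(m)=\frac1K\sum_kc_k(c_k-\theta)d_k .
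\end{equation}
\end{defin}

Fix $\rho>0$. We assume that the initial weight vector $m_0$ is independent of the means, has a density, and satisfies
\begin{equation}\label{init}
\bigl||m_0|-\rho\bigr|\le N^{-1/4},\qquad |\ip{m_0}{e_1}|\le N^{-1/4},\qquad \beta|\ip{m_0}{e_1}|\le1 .
\end{equation}
Independent $\mathcal N(0,\rho^2/N)$ weights satisfy \eqref{init} w.h.p.\ if $\beta\le\sqrt N/\log N$. For larger $\beta$, the last condition asks that the initial response to the baseline be bounded.

\section{Introduction to the Averaged BCM Rule}

Let $\bar R$ be the objective function obtained by replacing $T$ and $M$ with their expectations. Its gradient is
\begin{equation}\label{avg}
\nabla\bar R(m)=\lambda m+\eta e_1,
\end{equation}
where, with $q=\ip m{e_1}$,
\[
\bar\theta=\beta^2q^2+|m|^2,\qquad \lambda=2\beta q-\bar\theta,\qquad \eta=\beta\bar\theta(1-\beta q).
\]
Under this gradient flow, the part of $m$ orthogonal to $e_1$ keeps its direction. Writing $r$ for its length, we obtain the planar system
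\begin{equation}\label{planar}
\dot q=\lambda q+\eta,\qquad \dot r=\lambda r,\qquad (q(0),r(0))=(0,\rho).
\end{equation}

Averaging hides one effect. Class $k$ reinforces its own response, at a rate of about $c_k^2/\kappa$. If we restore this effect alone, then $c_k/\kappa$ obeys the equation below, in which $\kappa v$ is the projection of $g_k$ on the plane of \eqref{planar}. Section \ref{sec:cavity} justifies this reduction.

\begin{defin}[Capacity constant]
For $v\in\R^2$ let $y_v$ be the maximal solution of
\begin{equation}\label{ric}
y(t)=v_1q(t)+v_2r(t)+\int_0^t\frac{r(t)}{r(s)}\,y(s)^2\,ds .
\end{equation}
Equivalently, $\dot y=y^2+\lambda y+v_1\eta$ and $y(0)=\rho v_2$. Define $A_*=A_*(\beta,\rho)$ by
\[
1/A_*=\inf\{|v|: y_v\text{ explodes in finite time}\}.
\]
\end{defin}

Put
\[
q_*=\frac{\beta(3+\beta^2)}{(1+\beta^2)^2},\qquad \nu=q_*\,\frac{\beta(1-\beta^2)}{1+\beta^2}.
\]

\begin{lem}\label{lem:avg}
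\begin{enumerate}[(a)]
\item If $\beta>1$, then $(q,r)\to(1/\beta,\sqrt{1-\beta^{-2}})$. In the plane, this point is an isolated critical point and a maximum of $\bar R$.
\item If $0<\beta\le1$, then $(q,r)\to(q_*,0)$, $\lambda\to-\nu$, and $\nabla^2\bar R(q_*e_1)\preceq-\nu I$.
\item $A_*=\infty$ for $\beta\in\{0,1\}$. For $0<\beta<1$,
\[
\frac{4(1+\beta^2)}{\beta(1-\beta^2)}=\frac{4q_*}{\nu}\le A_*<\infty .
\]
\item If $0<\beta<1$ and $v_0<1/A_*$, there are $t_0$ and $y_1<\nu/2$ such that $|y_v(t)|\le y_1$ whenever $t\ge t_0$ and $|v|\le v_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\beta>0$. A critical point with $r\neq0$ has $\lambda=\eta=0$, so $\beta q=1$ and $|m|=1$. This requires $\beta>1$. The other critical points are the origin and $(q_*,0)$. At the latter $\lambda=-\nu$, and the Hessian is diagonal with entries $-(1+\beta^2)\bar\theta,\lambda,\dots,\lambda$. The first entry is less than $\lambda$.

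Since $\bar R\to-\infty$ at infinity, the trajectory converges to one of these points. We have
\[
\dot q=\bar\theta\bigl(\beta-(1+\beta^2)q\bigr)+2\beta q^2 ,
\]
which is positive for small $q$. So the limit is not the origin. If $\beta>1$ then $\lambda>0$ at $(q_*,0)$, and $\dot r=\lambda r$ rules out that limit too. Neither point is then a local maximum, so the maximum is attained off the axis. This proves (a) and (b).

For $\beta=0$ we have $r=(\rho^{-2}+2t)^{-1/2}$. Hence $y_{(0,v_2)}=r/(v_2^{-1}-\int_0^tr)$ explodes for every $v_2>0$. For $0<\beta\le1$ write $y=h+V$, with $h=v_1q+v_2r$ and $V\ge0$. Then $\dot V=\lambda V+(h+V)^2$ and $(h+V)^2\ge4hV$. If $4v_1q_*>\nu$, then eventually $\dot V\ge\delta(h+V)^2$ with $h\ge\delta$, and $y$ explodes. This gives the lower bounds in (c). For $0<\beta<1$ we have $r(t)/r(s)\le Ce^{-\delta(t-s)}$. Thus $\sup|y|\le C|v|+C\sup y^2$ on every initial interval, and by continuity $y_v$ is bounded for small $v$.

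For (d), the right side of the Riccati equation tends to $y^2-\nu y+v_1\nu q_*$. By (c), $4v_0q_*<\nu$, so this quadratic has roots $y_\pm$ with $|y_-|<\nu/2<y_+$. Outside any neighborhood of the roots, the right side eventually has the sign of the quadratic and size at least $\delta(1+y^2)$. Since $y_v$ does not explode, it converges to a root.

Suppose that root were $y_+$. The gap $G=y_{v+(0,\epsilon)}-y_v>0$ satisfies $\dot G=G(G+2y_v+\lambda)$, which is eventually at least $G^2$. So $G$ explodes for every $\epsilon>0$, contrary to $|v|<1/A_*$. Hence $y_v\to y_-$. Choose $y_1<\nu/2$ larger than $|y_-|$ for all $|v|\le v_0$. At late times $[-y_1,y_1]$ is forward invariant for all these $v$, and each $y_v$ enters its interior. Compactness gives a common $t_0$.
\end{proof}

\section{BCM Learns Selectivity in Overcomplete Mixtures}

When $K>N$, no nonzero weight vector is orthogonal to all but one of the means. We ask instead that one response exceed all the others by a factor of nearly $\sqrt N$.

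\begin{defin}
A weight vector is a \emph{selective state} if it is a local maximum of $R$ with negative definite Hessian and, for some $k$,
\[
c_k\ge \frac{N}{2\kappa},\qquad |c_j|\le N^{0.51}\quad\text{for all }j\ne k .
\]
\end{defin}

\begin{thm}[Strong baseline]\label{thm:strong}
For every $\beta_0>1$ and $\rho>0$ there are $\delta_0>0$ and $N_0$ with the following property. If $N\ge N_0$, $\beta_0\le\beta\le N$ and
\[
N\le K\le\delta_0N\log N,
\]
then with probability at least $1-1/\log N$ the expected update converges to a selective state.
\end{thm}

\begin{thm}[Weak baseline]\label{thm:weak}
Fix $0\le\beta\le1$, $\rho>0$ and $A>0$. The following hold with probability tending to one.
\begin{enumerate}[(a)]
\item If $A<A_*$ and $N\le K\le AN\sqrt{2\log N}$, the expected update converges to a selective state.
\item If $A>A_*$ and $AN\sqrt{2\log N}\le K\le N^2$, it converges to a local maximum with negative definite Hessian, at distance $o(1)$ from $q_*e_1$. Moreover,
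\[
\sup_{t\ge0}\max_k|c_k(t)|=O(\sqrt{\log N}).
\]
\end{enumerate}
\end{thm}

The proofs are completed in Section \ref{sec:proofs}. Section \ref{sec:sa} shows that the online rule \eqref{online} reaches the same limits when its steps are small.

Theorem \ref{thm:strong} allows a baseline of $3\sqrt{\log N}$ at every synapse, which w.h.p.\ makes all mean firing rates positive. The sliding threshold is essential there. When $\beta\gg\sqrt N$, every $\ip{d_j}{d_k}$ equals $(1+o(1))\beta^2$. Each iterate of the power method applied to $T$ is a nonnegative combination of the means, and so responds almost equally to all classes.

The proofs draw on several known ideas. Removing one pattern and computing the linear response to its return is the dynamical cavity method \cite{abuz}. Leave-one-out trajectories are used rigorously for random initialization in \cite{ccfm}. Escape driven by a large initial overlap appears in \cite{sv,bgj}, and convergence to a single sample is known in ICA as overlearning \cite{hsv}. Our task is to make the cavity equation hold for all $K$ classes at once, up to an explosion, and uniformly in a baseline that may be very large.

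\section{Stable Points of the Expected Update}

We first show that it is enough for the neuron to reach a moderately large value of $R$.

\begin{lem}\label{lem:land}
Let $K\le N\log N$. W.h.p., if the expected update ever reaches $R\ge N^{0.19}$, then it converges to a selective state.
\end{lem}

\begin{proof}
Almost surely $D$ has rank $N$, so the polynomial $R$ tends to $-\infty$ at infinity. Bounded gradient trajectories of an analytic function converge \cite{loj}. The initial points that converge to a critical point whose Hessian has a positive eigenvalue form a null set (apply \cite{lee} to the time-one map). Since $m_0$ has a density, it suffices to show that every critical point with $R\ge N^{0.19}$ and negative semidefinite Hessian is selective.

Let $\Pi$ be the orthogonal projection of $\R^K$ on the column space of $D$. We claim that w.h.p.\ all its principal submatrices satisfy
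\begin{equation}\label{rip}
\|\Pi_{JJ}-\kappa^{-1}I\|\le C\sqrt{|J|\log K/K}.
\end{equation}
The law of $D$ is invariant under rotations of $\R^K$ that fix the all-ones vector $\mathbf 1$. By concentration on the sphere, for a unit $y\perp\mathbf 1$ the form $y^T\Pi y$ is within $t+O(1/K)$ of $1/\kappa$, with probability at least $1-2e^{-\delta Kt^2}$. A unit vector supported on $J$ has a component of length at most $\sqrt{|J|/K}$ along $\mathbf 1$. A union bound over $J$, and over nets of size $9^{|J|}$, gives \eqref{rip}. In particular, all entries of $\Pi-I/\kappa$ are $O(N^{-1/2+o(1)})$.

At a critical point, the response vector $c=Dm$ satisfies $\Pi c^2=\theta c$, where the square is entrywise. It follows that $\sum_jc_j^3=K\theta^2$ and $R=\theta^2/12$, so $\theta\ge N^{0.09}$. The entrywise bound gives
\begin{equation}\label{coord}
c_j(c_j-\kappa\theta)=O(N^{1/2+o(1)}\theta)\qquad\text{for all }j .
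\end{equation}
For a change of responses $u$ in the range of $\Pi$, the Hessian form multiplied by $K$ is
\begin{equation}\label{hess}
2\sum_jc_ju_j^2-\theta|u|^2-\frac2K\ip cu^2 .
\end{equation}

Suppose two responses exceed $0.6\kappa\theta$. Take a unit $y\perp c$ supported on these two indices, and let $u=\Pi y$. Then $u\perp c$ and $|u|^2=(1+o(1))/\kappa$. The two indices contribute at least $(1.2-o(1))\theta/\kappa$ to the first term of \eqref{hess}. The others contribute at most $N^{-1+o(1)}\sum_j|c_j|\le N^{o(1)}\sqrt\theta$ in absolute value. So \eqref{hess} is positive, a contradiction. Only the largest response, say $c_1$, can therefore exceed $0.6\kappa\theta$.

The set $J=\{j\ne1:c_j>\theta/10\}$ has at most $100K/\theta\le N^{0.92}$ elements. By \eqref{rip}, $\sum_Jc_j^2\le\|\Pi_{JJ}\||c|^2\le(1+o(1))K\theta/\kappa$. Hence
\[
K\theta^2=\sum_jc_j^3\le c_1^3+(0.6+o(1))K\theta^2+0.1K\theta^2,
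\]
and $c_1^3\ge K\theta^2/4$. Now \eqref{coord} gives $c_1=(1+o(1))\kappa\theta$, and therefore $\theta\ge N^{1-o(1)}$. It also gives $|c_j|\le N^{1/2+o(1)}$ for $j\ne1$.

Consequently $\theta c=c_1^2\Pi e_1$ up to a relative error $o(1)$ in norm. Taking norms yields $\theta=(1+o(1))N/\kappa^2$ and $c_1=(1+o(1))N/\kappa$. Finally, the first and last terms of \eqref{hess} cancel up to $o(\theta)|u|^2$, so the Hessian is negative definite.
\end{proof}

\section{Connection Between BCM and a Riccati Equation}\label{sec:cavity}

We condition on $m_0$. All estimates below are uniform over \eqref{init}.

A large baseline makes one direction very fast, so we rescale it. Let $b=\max(1,\beta)$. Write $x=(p,w)\in\R\times\R^{N-1}$ for $m$ with its first coordinate multiplied by $b$, and $a_k$ for $d_k$ with its first coordinate divided by $b$. Then $c_k=\ip{a_k}x$, and $a_k$ is Gaussian with mean of length at most $1$ and covariance at most $I$. Subscripts $p,w$ denote blocks of vectors and matrices. Let $\omega_0=w(0)/|w(0)|$, and let $\mathcal P$ be the plane spanned by $e_1$ and $\omega_0$.

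\subsection{The Truncated Rule}
Let $\clip_Z$ be the projection of $\R$ on $[-Z,Z]$, and let $\psi(c)=2\int_0^c\clip_Z$. Thus $\psi(c)=c^2$ for $|c|\le Z$. For a set $J$ of removed classes, put
\[
M_J=\frac1K\sum_{k\notin J}a_ka_k^T,\qquad
F_J(x)=\frac1K\sum_{k\notin J}\psi(c_k)a_k-(x^TM_Jx)M_Jx .
\]
Let $x^J$ solve
\[
\dot x=\Gamma F_J(x),\qquad\Gamma=\operatorname{diag}(b^2,1,\dots,1),
\]
from the given initial point, and let $m^J$ be the corresponding weights. With nothing removed or truncated, this equation is \eqref{flow}. The Jacobian of $F_J$ is the symmetric matrix
\begin{equation}\label{jac}
F_J'(x)=\frac2K\sum_{k\notin J}\clip_Z(c_k)a_ka_k^T-(x^TM_Jx)M_J-2M_Jxx^TM_J .
\end{equation}
Let $\bar F=\nabla_x\bar R$. By \eqref{avg}, $\bar F_w=\lambda w$ and $\bar F'_{ww}=\lambda I-2ww^T$. Put $\sigma=\kappa^{-1/2}+1/\log N$.

\begin{lem}\label{lem:conc}
Fix $C_0\ge1$, and let $Z$ be a positive constant times $\zeta$. W.h.p.\ the following hold for all $|x|\le C_0$ and $|J|\le N^{0.02}$, where $f=F_J-\bar F$, $E=f'$ and $\Delta=\operatorname{dist}(x,\mathcal P)$.
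\begin{enumerate}[(a)]
\item $\|E\|\le C(\sigma+Z/\kappa)$ and $\|E\|_*\le CN\sigma$. If $\kappa\to\infty$, then $\|E\|\le C\sigma+(2+o(1))Z/\kappa$.
\item $|f|\le C\sigma+C(\sigma+Z/\kappa)\Delta$.
\item $|f_p|\le o(1)+C\Delta+C\zeta\Delta^2$ and $|E_{pp}|\le o(1)+C\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ have rows $a_k$. Standard Gaussian estimates give, w.h.p.,
\[
\|B\|\le C\sqrt K,\qquad |a_k|\le C\sqrt N,\qquad |a_{k1}|\le C\zeta,\qquad \|M_\emptyset-\E M_\emptyset\|\le C\kappa^{-1/2},
\]
and, for every set $L$ of $n$ rows,
\begin{equation}\label{sub}
\|B_L\|\le\sqrt N+C\sqrt{n\log(eK/n)} .
\end{equation}
So the last two terms of \eqref{jac} are within $C\sigma$ of their averaged versions.

\emph{Few responses are large.} Let $W=\sqrt\kappa$. For fixed $|x|\le2C_0$,
\[
\E\exp\bigl(\delta(|c_k|-W)_+^2\bigr)\le1+Ce^{-\delta\kappa},
\]
and $Ke^{-\delta\kappa}\le CN$. The ball of radius $C_0$ lies in the convex hull of $5^N$ points of norm $2C_0$. By convexity and a union bound, w.h.p.
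\begin{equation}\label{tail}
\sum_k(|c_k|-W)_+^2\le CN\qquad\text{for all }|x|\le C_0 .
\end{equation}
Hence the set $L(x)=\{k:|c_k|>2W\}$ has at most $CN/\kappa$ elements, and $\sum_{L(x)}|c_k|\le CN/W$.

\emph{Small responses concentrate.} Let $\phi=\clip_{\min(Z,2W)}$. We claim that w.h.p.
\begin{equation}\label{small}
\sup_{|x|\le C_0}\Bigl\|\sum_k\bigl(\phi(c_k)a_ka_k^T-\E\,\phi(c_k)a_ka_k^T\bigr)\Bigr\|\le CWN .
\end{equation}
It suffices to bound the quadratic form at each $y$ in a $1/4$-net of the sphere, of size $9^N$. Put $s_k=\min(|\ip{a_k}y|,2W)$. By \eqref{tail} and its proof, replacing $\ip{a_k}y^2$ by $s_k^2$ changes the sum and its mean by at most $CWN$. Let $X$ be the supremum over $x$ of the absolute value of the resulting centered sum. Symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{lt} give, with independent signs $\epsilon_k$ and any $t>0$,
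\[
\E e^{tX}\le\E\exp\Bigl(4t\sup_{|x|\le C_0}\Bigl|\sum_k\epsilon_ks_k^2c_k\Bigr|\Bigr).
\]
The last sum is linear in $x$, so a net of size $5^N$ suffices for its supremum. Its terms are symmetric, and $\E|s_k^2c_k|^j\le Cj!\,(CW)^{j-2}$ for $j\ge2$. With $t=\delta/W$ we obtain $\E e^{tX}\le 2\cdot5^Ne^{CKt^2}\le e^{CN}$. Thus $X\le CWN$ outside an event of probability $e^{-3N}$, which proves \eqref{small}.

\emph{Proof of (a).} We have $WN/K\le\sigma$, and Gaussian tails give $\|\E(c_k-\phi(c_k))a_ka_k^T\|\le C\sigma$. So, up to a matrix of norm $C\sigma$,
\[
E=\frac2K\sum_{k\in L(x)\cup J}t_ka_ka_k^T,\qquad |t_k|\le\min(Z,|c_k|).
\]
By \eqref{sub} this sum has norm at most $CZ/\kappa$, and at most $(2+o(1))Z/\kappa$ if $\kappa\to\infty$. Its nuclear norm is at most $C(N/W+Z|J|)/\kappa\le CN\sigma$.

\emph{Proof of (b).} Let $x\in\mathcal P$. Then all $|c_k|\le C\zeta$, so removing $J$ changes $F$ and $F'_{pp}$ by $O(N^{-\delta})$. The components of $F_\emptyset$ in $\mathcal P$, and the entry $(F_\emptyset')_{pp}$, are polynomials in averages of i.i.d.\ variables with all moments bounded. They are within $N^{-\delta}$ of their averaged versions. Given the projections of the $a_k$ on $\mathcal P$, the remaining component of $F_\emptyset$ is a centered isotropic Gaussian vector. Its coordinate variance is $K^{-2}\sum_k(\psi(c_k)-\theta c_k)^2\le C/K$, so its length is at most $C\kappa^{-1/2}$.

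These estimates fail with probability smaller than any fixed power of $1/N$, for a suitable $C$. A grid of polynomial size makes them uniform in $x\in\mathcal P$. Together with (a), this proves (b).

\emph{Proof of (c).} The case $x\in\mathcal P$ was just shown. In general, let $c_k^0$ be the responses at the projection of $x$ on $\mathcal P$, and let $l_k=c_k-c_k^0$. Then $\sum l_k^2\le CK\Delta^2$ and
\[
|\psi(c_k)-\psi(c_k^0)|\le2|c_k^0l_k|+l_k^2,\qquad |\clip_Z(c_k)-\clip_Z(c_k^0)|\le|l_k| .
\]
Apply Cauchy--Schwarz, using $\sum(a_{k1}c_k^0)^2\le CK$, $\sum a_{k1}^4\le CK$ and $|a_{k1}|\le C\zeta$. All other terms of $f_p$ and $E_{pp}$ are $C$-Lipschitz on the ball.
\end{proof}

\subsection{Linear Response}
Passing to subsequences, we assume that $\beta$, $\kappa$ and $\kappa/\zeta$ have limits in $[0,\infty]$. From now on $(q,r)$ is the solution of \eqref{planar} for the limit $\beta_\infty$ of $\beta$. If $\beta_\infty=\infty$, we instead set $q=0$ and $\dot r=r(1-r^2)$, $r(0)=\rho$. Let $\bar m=qe_1+r\omega_0$.

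We work on a time interval $[0,\bar t\,]$, in one of two cases. In both, $\Lambda$, $\Lambda'$ and $t_0$ are positive constants.
\begin{description}
\item[Case 1.] $\kappa=o(\log N)$ and $\bar t=O(\kappa/\zeta)$. Either $\bar t=O(1)$ or $\beta_\infty>1$. The truncation level is $Z=\Lambda\zeta$.
\item[Case 2.] $\beta\in(0,1)$ is fixed, $\kappa/\zeta\to A\in(0,\infty]$, and $\bar t=\log^2N$. The level is $Z=\Lambda\zeta$ for $t<t_0$ and $Z=\Lambda'\zeta$ for $t\ge t_0$, where $2\Lambda'/A<\nu$.
\end{description}
In Case 1, $r$ is bounded above and below on $[0,\bar t\,]$, by Lemma \ref{lem:avg}.

Let $U^J(t,s)$ be the propagator of the linear equation $\dot\xi=\Gamma F_J'(x^J(t))\xi$. Put $\chi^J(t,s)=N^{-1}\tr U^J_{ww}(t,s)$.

\begin{lem}\label{lem:resp}
W.h.p.\ the following hold uniformly over $|J|\le N^{0.02}$ and $s\le t\le\bar t$.
\begin{enumerate}[(a)]
\item $x^J(t)$ is bounded and $|m^J(t)-\bar m(t)|=o(1)$. In Case 2 this holds for all $t\ge0$, and $F_J'(x^J(t))\preceq-\delta I$ after a constant time.
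\item Let $H(t)$ be any average of the matrices $F_J'(x)$ over $|x-x^J(t)|\le2N^{-0.01}$. If $\dot\xi=\Gamma(H\xi+\varphi)$, then
\[
|\xi_w(t)|\le N^{o(1)}\Bigl(|\xi(s)|+\int_s^t|\varphi|\Bigr),\qquad
|\xi_p(t)|\le N^{o(1)}\Bigl(|\xi(s)|+\sup_{[s,t]}|\varphi|\Bigr).
\]
In particular, $\|U^J(t,s)\|\le N^{o(1)}$.
\item In Case 1, $\chi^J(t,s)=r(t)/r(s)+o(1)$. In Case 2,
\[
\int_0^t|\chi^J(t,s)-r(t)/r(s)|\,ds=o(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{(a), Case 1.} Write $x=x^J$. Stop when $|x|=C_0$ or $|w|=1/C_0$, for a large constant $C_0$. The estimates below show that this does not happen. Since $\dot w=\lambda w+f_w$, the direction $\omega=w/|w|$ satisfies
\[
|\dot\omega|\le C|f|\le C\sigma+C(\sigma+Z/\kappa)|\omega-\omega_0| .
\]
Here $\sigma\bar t=o(1)$ and $Z\bar t/\kappa=O(1)$. Gronwall's inequality gives
\begin{equation}\label{fsmall}
|\omega-\omega_0|=O(\sigma\bar t)=o(1),\qquad |f|\le C\sigma,\qquad\int_0^{\bar t}|f|=o(1).
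\end{equation}

Suppose $\beta_\infty<\infty$. Then $(p/b,|w|)$ solves the limiting system \eqref{planar} with three errors: an initial error $o(1)$, a uniform error $o(1)$ from $\beta-\beta_\infty$, and a forcing with integral $o(1)$. So it follows $(q,r)$ on bounded intervals. If $\beta_\infty>1$, it then comes as close as we like to the maximum in Lemma \ref{lem:avg}(a). Nearby, the limiting objective satisfies $\frac d{dt}\bar R\ge|\nabla\bar R|^2-o(1)-C|f|$. The solution therefore cannot descend through any fixed band of levels just below the maximum, and it stays close up to time $\bar t$.

Suppose $\beta_\infty=\infty$. Then $f_p=o(1)$. For $\kappa\to\infty$ this follows from \eqref{fsmall}. For bounded $\kappa$ it follows from Lemma \ref{lem:conc}(c), since $\Delta=O(1/\zeta)$. Also
\begin{equation}\label{Fp}
\bar F_p=\bar\theta(1-p)+\lambda p/b^2,\qquad\bar\theta\ge|w|^2\ge\delta .
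\end{equation}
As $\dot p=b^2(\bar F_p+f_p)$ and $|p(0)|\le1$, we obtain
\begin{equation}\label{layer}
|1-p|\le2e^{-\delta b^2t}+o(1).
\end{equation}
Now $\lambda=1-|w|^2-(1-p)^2+o(1)$. So $|w|$ solves $\dot r=r(1-r^2)$ with errors of the same three kinds, and the same argument applies. Finally, $p/b=o(1)$.

\emph{(b), Case 1.} We have $\|H\|\le L_0:=C(1+Z/\kappa)$ and $L_0^2\bar t=O(\sqrt{\log N})$. If $b$ is bounded, Gronwall's inequality suffices. If $b\to\infty$, then \eqref{Fp}, \eqref{layer} and Lemma \ref{lem:conc}(c) give $H_{pp}\le-\delta+Ce^{-\delta b^2t}$. Hence
\[
|\xi_p(t)|\le C|\xi_p(s)|+C\int_s^tb^2e^{-\delta b^2(t-u)}\bigl(L_0|\xi_w(u)|+|\varphi(u)|\bigr)\,du .
\]
The kernel has bounded integral in each variable. Substituting in $|\dot\xi_w|\le L_0|\xi_w|+L_0|\xi_p|+|\varphi|$ gives
\[
|\xi_w(t)|\le N^{o(1)}\Bigl(|\xi(s)|+\int_s^t|\varphi|\Bigr)+CL_0^2\int_s^t|\xi_w| .
\]
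Gronwall's inequality gives the bound on $\xi_w$, and the bound on $\xi_p$ follows.

\emph{(a) and (b), Case 2.} Here $\Gamma=I$ and $x=m$. By Lemma \ref{lem:conc}(a), $F_J'$ is bounded, and $\|E\|\le2\Lambda'/A+o(1)$ for $t\ge t_0$. By Lemma \ref{lem:avg}(b), after a constant time both $F_J'$ and $\lambda I+E_{ww}$ are $\preceq-\delta I$ within a fixed distance of $\bar m(t)$. The curve $\bar m$ lies in $\mathcal P$, so it solves $\dot x=F_J(x)$ with error $O(\sigma)=o(1)$. Gronwall's inequality up to the constant time, and contraction afterwards, give (a) and (b).

\emph{(c).} The block $U_{ww}$ satisfies
\[
\partial_tU_{ww}=(\lambda I+E_{ww})U_{ww}-2ww^TU_{ww}+(F_J')_{wp}U_{pw},
\]
with coefficients evaluated along $x^J$. The last two terms have rank at most one and norm at most $N^{o(1)}$. Let $\Phi$ be the propagator of $\lambda I+E_{ww}$, and let $\pi(t,s)=\exp\int_s^t\lambda(x^J)$.

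In Case 1, $\frac d{dt}\log|w|=\lambda+O(|f|)$. So (a) and \eqref{fsmall} give $\pi=r(t)/r(s)+o(1)$. Since $\int\|E\|=O(1)$, we have $\|\Phi\|\le C$. In Case 2, both $\pi$ and $\|\Phi\|$ are at most $Ce^{-\delta(t-s)}$, and (a) gives $|\pi-r(t)/r(s)|\le o(1)e^{-\delta(t-s)}$.

Duhamel's formula shows that $|\tr(U_{ww}-\Phi)|\le N^{o(1)}$. A second application gives
\[
|\chi^J-\pi|\le N^{-1+o(1)}+\int_s^t\pi(t,u)\frac{\|E\|_*}N\|\Phi(u,s)\|\,du .
\]
The integral is $O(\sigma\bar t)=o(1)$ in Case 1, and at most $C\sigma(t-s)e^{-\delta(t-s)}$ in Case 2.
\end{proof}

\subsection{Restoring the Removed Classes}
Put $v_k=(\ip{g_k}{e_1},\ip{g_k}{\omega_0})/\zeta\in\R^2$, so that $\Pr(|v_k|>t)=K^{-t^2}$. Let $S=\{k:v_k\in\Omega\}$, where $\Omega$ is a deterministic set for which $|S|\le N^{0.01}$ w.h.p.

Let $J$ be either $S$ or a single class outside $S$, and put $J'=S\cup J$. Restoring the classes of $J$ to the system $F_{J'}$, without truncating them, gives
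\begin{equation}\label{restored}
\dot x=\Gamma\Bigl(F_{J'}(x)+\frac1K\sum_{k\in J}\bigl(u_ka_k-c_k^2M_{J'}x\bigr)\Bigr),\qquad u_k=c_k^2-\theta c_k .
\end{equation}
Here $\theta=x^TM_{J'\setminus J}\,x$.

\begin{lem}\label{lem:cavity}
W.h.p.\ the following holds for every such $J$. Suppose $x$ solves \eqref{restored} from the given initial point on an interval $[0,t_1]\subset[0,\bar t\,]$, and that on this interval
\begin{equation}\label{boot}
|c_k(t)|\le N^{0.4},\qquad\int_0^tc_k^2\le N^{0.01}(1+|c_k(t)|)\qquad(k\in J).
\end{equation}
Then, uniformly on $[0,t_1]$, we have $x=x^{J'}+o(1)$ and $c_j=\ip{a_j}{x^{J'}}+o(1)$ for $j\notin J$. For $k\in J$,
\begin{equation}\label{cav}
c_k(t)=\zeta\bigl(v_{k1}q(t)+v_{k2}r(t)\bigr)+\frac1\kappa\int_0^t\chi^{J'}(t,s)u_k(s)\,ds+o(\zeta).
\end{equation}
\end{lem}

\begin{proof}
The set $S\cup\{k\}$ is determined by the classes other than $k$. So $x^{S\cup\{k\}}$ and $U^{S\cup\{k\}}$ are independent of $g_k$. Let $\hat a_k$ be $a_k$ with its first coordinate set to zero. Condition on the other classes, and apply the Gaussian tail bounds for linear and quadratic forms. With Lemma \ref{lem:resp}, they give w.h.p., for all $j$ and $k$,
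\begin{align}
\ip{g_k}{m^{S\cup\{k\}}(t)-\bar m(t)}&=o(\zeta),\label{G1}\\
\ip{a_j}{U^{S\cup\{k\}}(t,s)\hat a_k}&=N\chi^{S\cup\{k\}}(t,s)\mathbf 1_{j=k}+O(N^{1/2+o(1)}).\label{G2}
\end{align}
All time derivatives are at most $N^{O(1)}$, so a polynomial grid makes these bounds uniform in $s,t$. Note that $S\cup\{k\}=J'$ for every $k\in J$. The rest of the proof is deterministic.

Define the linear response and its error by
\[
\ell(t)=\frac1K\sum_{k\in J}\int_0^tU^{J'}(t,s)\hat a_ku_k(s)\,ds,\qquad \xi=x-x^{J'}-\ell .
\]
We argue while $|\ell|$ and $|\xi|$ are at most $N^{-0.01}$. The bounds obtained show that this remains true. Then $\theta$ is bounded, so $|u_k|\le C(1+c_k^2)$. Put $Q(t)=\sum_J\int_0^t|u_k|$. By \eqref{boot},
\[
Q\le N^{0.01+o(1)}\sum_{J}(1+|c_k|)\le N^{0.42+o(1)} .
\]
Squaring the first inequality and using \eqref{boot} again gives
\[
\int_0^{t}Q^2\le N^{0.02+o(1)}|J|\sum_J\int_0^{t}(1+c_k^2)\le N^{0.45+o(1)} .
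\]
This is much smaller than the bound on $Q^2$ itself, because an exploding response is large only briefly.

We have $|\ell|\le N^{-1/2+o(1)}Q$, and by \eqref{G2}
\begin{equation}\label{al}
\ip{a_j}\ell=\mathbf 1_{j\in J}\,\frac1\kappa\int_0^t\chi^{J'}(t,s)u_j(s)\,ds+O(N^{-1/2+o(1)}Q).
\end{equation}
Since $\psi'$ is $2$-Lipschitz,
\begin{align*}
|F_{J'}(x^{J'}+\ell)-F_{J'}(x^{J'})-F_{J'}'(x^{J'})\ell|
&\le\frac{\|B\|\sqrt K}K\max_{j\notin J'}\ip{a_j}\ell^2+C|\ell|^2\\
&\le N^{-1+o(1)}Q^2 .
\end{align*}
As $\Gamma\hat a_k=\hat a_k$, the error solves $\dot\xi=\Gamma(H\xi+\varphi)$ with $\xi(0)=0$. Here $H$ is the average of $F_{J'}'$ on the segment from $x^{J'}+\ell$ to $x$. The forcing $\varphi$ is the Taylor remainder above, plus $\frac1K\sum_J(u_ka_{k1}e_1-c_k^2M_{J'}x)$. Thus
\[
|\varphi|\le N^{-1+o(1)}\Bigl(Q^2+\sum_J(1+c_k^2)\Bigr).
\]
Lemma \ref{lem:resp}(b) gives $|\xi_w|\le N^{-0.55+o(1)}$ and $|\xi_p|\le N^{-0.16+o(1)}$. Hence $\ip{a_j}\xi=o(1)$ for every $j$.

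The conclusions now follow from \eqref{al} and \eqref{G1}, because $\ip{a_k}{x^{J'}}=\ip{g_k}{m^{J'}}+O(1)$.
\end{proof}

\section{Proof of the Capacity Theorems}\label{sec:proofs}

\subsection{Case 1: Below Capacity}
We show that the limit is w.h.p.\ selective along any subsequence, as above, for which either
\begin{enumerate}[(i)]
\item $\beta_\infty>1$ and $\kappa=o(\log N)$, or
\item $\beta\le1$ is fixed and $\lim\kappa/\zeta<A_*$.
\end{enumerate}

Use the clock $\tau(t)=(\zeta/\kappa)\int_0^tr$, with primes denoting derivatives in $\tau$. Put $h_v=v_1q/r+v_2$, and let $V_v$ solve
\[
V'=(h_v+V)^2,\qquad V(0)=0 .
\]
This is \eqref{ric} in other variables: $y_{\zeta v/\kappa}=(\zeta/\kappa)\,r\,(h_v+V_v)$.

There are a constant $\epsilon\in(0,10^{-3})$ and a horizon $\bar t$, allowed in Case 1, such that some $V_v$ with $|v|\le1-2\epsilon$ explodes before $\tau(\bar t)-\epsilon$. In (i), and in (ii) when $\kappa/\zeta\to0$, take $\tau(\bar t)=3$ and $v=(0,\frac12)$, which explodes at $\tau=2$. In the rest of (ii), the definition of $A_*$ gives a suitable $v$ with a constant explosion time, and we take $\bar t$ one unit later. In all cases $\tau(\bar t)$ is bounded, and there is a constant $h_0\ge1$ with $|h_v|\le h_0$ on $[0,\bar t\,]$ for $|v|\le2$. W.h.p.\ all $|v_k|\le2$.

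\emph{Step 1: few classes come close to exploding.}
Let $\tau_*$ be the infimum of the explosion times over $|v|\le1-2\epsilon$. Fix $|v|\le1-3\epsilon$, and write $V=V_v$, $h=h_v$. On $[0,\tau_*)$, the gap $G=\epsilon+V_{v+(0,\epsilon)}-V$ is finite and satisfies $G'=G(G+2h+2V)$. With $P=\exp(2\int_0^\tau(h+V))$, this reads $(P/G)'=-P$. Since $G>0$, we get $\int_0^{\tau_*}P\le1/\epsilon$. Also
\[
(\log(V+h_0))'\le|h+V|\le h+V+2h_0 ,
\]
so $V'\le(V+h_0)^2\le CP$. Thus $V\le C/\epsilon$ on $[0,\tau_*)$.

It follows that there are constants $C_1$ and $\epsilon_1\in(0,\epsilon/2)$ such that
\begin{equation}\label{bulk}
V_v\le C_1\quad\text{on }[0,\tau_*+2\epsilon_1],\qquad\text{for all }|v|\le1-3\epsilon .
\end{equation}
Shorten $\bar t$ so that $\tau(\bar t)=\tau_*+2\epsilon_1$. Choose $\Lambda>2(h_0+C_1+1)\sup r$, and let
\[
S=\{k:|v_k|>1-3\epsilon\}.
\]
Since $\E|S|\le K^{6\epsilon}$, we have $|S|\le N^{0.01}$ w.h.p.

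Choose a deterministic $v_*$, with $|v_*|\le1-2\epsilon$, that explodes before $\tau_*+\epsilon_1$. Each $v_k$ lies within $1/\zeta$ of $v_*$ with probability at least $K^{-(1-\epsilon)^2}$. So w.h.p.\ some class $k_*$ does. It belongs to $S$, by \eqref{bulk} and continuous dependence.

\emph{Step 2: the other classes stay below the truncation level.}
Put $z_k=c_k/(r\zeta)$ and $\mathcal V_k=\int_0^\tau z_k^2$. Whenever \eqref{cav} holds, Lemma \ref{lem:resp}(c) turns it into
\begin{equation}\label{approx}
z_k=h_{v_k}+\mathcal V_k+o(1)\,(1+\mathcal V_k).
\end{equation}
The term $-\theta c_k$ of $u_k$ is absorbed in the error, as it contributes at most $(C/\zeta)\int_0^\tau|z_k|$.

Let $k\notin S$, and follow $x^S$ until $|c_k|=Z/2$. Up to that time $x^S$ solves \eqref{restored} with $J=\{k\}$, and \eqref{boot} holds trivially. By \eqref{approx} and Gronwall's inequality, $\mathcal V_k=V_{v_k}+o(1)$. So \eqref{bulk} gives $|z_k|\le h_0+C_1+o(1)$. By the choice of $\Lambda$,
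\begin{equation}\label{half}
|\ip{a_k}{x^S(t)}|<Z/2\qquad\text{for all }k\notin S,\ t\le\bar t .
\end{equation}

\emph{Step 3: one class escapes.}
Now follow the true expected update. Let $t_1\le\bar t$ be the largest time up to which \eqref{boot} holds for $J=S$, and $|c_j|\le Z$ for all $j\notin S$. Up to $t_1$ the flow solves \eqref{restored} with $J=S$, so Lemma \ref{lem:cavity} applies.

By \eqref{half}, $|c_j|\le Z/2+o(1)$ for $j\notin S$. For $k\in S$, \eqref{approx} gives $\mathcal V_k\le C(1+|z_k|)$, and hence $\int_0^tc_k^2\le N^{o(1)}(1+|c_k|)$. So if $t_1<\bar t$, then some $|c_k(t_1)|=N^{0.4}$.

Suppose $t_1=\bar t$. By \eqref{approx} and continuous dependence, $\mathcal V_{k_*}$ follows $V_{v_*}$ up to any fixed level $C_2$. It reaches that level before $\tau_*+\epsilon_1$. For large $C_2$, it then satisfies $\mathcal V'\ge\mathcal V^2/4$, and explodes within a further time $4/C_2<\epsilon_1$. This is impossible, so $t_1<\bar t$.

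At time $t_1$, the threshold is bounded. Every response is at least $-C\zeta$, by \eqref{approx} for $k\in S$ and by the definition of $t_1$ otherwise. Therefore
\[
R(m(t_1))\ge\frac{N^{1.2}}{3K}-C\zeta^3\ge N^{0.19},
\]
and Lemma \ref{lem:land} shows that the limit is selective.

\begin{proof}[Proof of Theorems \ref{thm:strong} and \ref{thm:weak}(a)]
In Theorem \ref{thm:weak}(a) we have $\zeta\sim\sqrt{2\log N}$, so every subsequence has a further subsequence of type (ii). This proves that statement.

Suppose Theorem \ref{thm:strong} were false. For each $n$ there would be an instance with $N\ge n$, $K\le N\log N/n$ and failure probability above $1/\log N$. These instances contain a subsequence of type (i). Along it the failure probability is $O(N^{-\delta})$, a contradiction.
\end{proof}

\subsection{Case 2: Above Capacity}
\begin{proof}[Proof of Theorem \ref{thm:weak}(b)]
By Lemma \ref{lem:avg}(c), $0<\beta<1$. Pass to a subsequence, and now let $A$ denote $\lim\kappa/\zeta\in(A_*,\infty]$. Choose $\epsilon>0$ with $(1+\epsilon)A_*<A$. W.h.p.\ all $|v_k|\le1+\epsilon$. Let $Y_v$ solve
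\begin{equation}\label{Y}
Y(t)=v_1q(t)+v_2r(t)+\frac1A\int_0^t\frac{r(t)}{r(s)}Y(s)^2\,ds .
\end{equation}
We can choose the constants of Case 2 so that, for all $|v|\le1+\epsilon$,
\begin{equation}\label{margin}
|Y_v|\le\Lambda-\delta\ \text{ on }[0,t_0],\qquad|Y_v|\le\Lambda'-\delta\ \text{ on }[t_0,\infty).
\end{equation}
For $A=\infty$ this is clear. Otherwise $Y_v=Ay_{v/A}$, and we apply Lemma \ref{lem:avg}(d) and take $Ay_1<\Lambda'<A\nu/2$.

Take $S=\emptyset$ and fix $k$. Follow $x^\emptyset$ on $[0,\bar t\,]$ until $|c_k|$ reaches the truncation level. Lemma \ref{lem:cavity} applies with $J=\{k\}$. By Lemma \ref{lem:resp}(c), the function $Y=c_k/\zeta$ satisfies \eqref{Y} for $v=v_k$, with a uniform error $o(1)$. Thus $Y-Y_{v_k}=G+o(1)$, where $G$ is the difference of the two integral terms. Differentiating,
\[
\dot G=\Bigl(\lambda+\frac{Y+Y_{v_k}}A\Bigr)G+o(1),\qquad G(0)=0 .
\]
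The coefficient is bounded. It is at most $-\delta$ after a constant time, because $\lambda\to-\nu$ and $2\Lambda'/A<\nu$. Hence $G=o(1)$. By \eqref{margin}, every response stays at least $\delta\zeta$ inside the truncation level on $[0,\bar t\,]$.

By Lemma \ref{lem:resp}(a), the Jacobian along $x^\emptyset$ is $\preceq-\delta I$ after a constant time, so $|\dot x^\emptyset(t)|\le Ce^{-\delta t}$. The total motion after $\bar t=\log^2N$ is therefore $o(1/N)$, which changes each response by $o(1)$. The truncation is thus never active, and $x^\emptyset$ is the true expected update for all time. It converges, its limit is within $o(1)$ of $q_*e_1$, and the Hessian there is negative definite.
\end{proof}

\section{Stochastic Approximation}\label{sec:sa}

Every limit found above has a negative definite Hessian. A standard argument (see \cite{ben}) then carries the results over to the online rule. We include it for completeness.

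\begin{thm}
Fix the mixture and $m_0$. Suppose the expected update converges to a point $m_\infty$ with negative definite Hessian. For every $\alpha>0$ there is $\Sigma>0$ with the following property. If $\gamma_n>0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2\le\Sigma$, then the triplet BCM rule \eqref{online} converges to $m_\infty$ with probability at least $1-\alpha$.
\end{thm}

\begin{proof}
Stop the process when it leaves a large ball containing the trajectory. Its increments are $\gamma_n$ times the sum of $\nabla R(m_{n-1})$ and a martingale difference. That difference has bounded variance, because the three samples are independent given the class.

Choose $\epsilon$ so that $\ip{m-m_\infty}{\nabla R(m)}\le-\delta|m-m_\infty|^2$ for $|m-m_\infty|\le\epsilon$, and let $\epsilon'\ll\epsilon$. The flow comes within $\epsilon'$ of $m_\infty$ in finite time. By Doob's and Gronwall's inequalities, the corresponding iterate is within $2\epsilon'$ with probability tending to one as $\Sigma\to0$.

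From then on, until the process leaves the $\epsilon$-ball, $X_n=|m_n-m_\infty|^2$ satisfies
\[
\E[X_n\mid\text{past}]\le(1-2\delta\gamma_n)X_{n-1}+C\gamma_n^2 .
\]
So the stopped sequence $X_n+C\sum_{j>n}\gamma_j^2$ is a nonnegative supermartingale. The probability of leaving is at most $(4\epsilon'^2+C\Sigma)/\epsilon^2$. If the process stays, then almost surely $X_n$ converges and $\sum\gamma_nX_{n-1}<\infty$, so $X_n\to0$.
\end{proof}

\section{Conclusion}
We showed that BCM does not need linearly independent class means. For random means, one neuron with one sliding threshold becomes selective among superlinearly many classes. With a weak baseline its capacity is $(A_*+o(1))N\sqrt{2\log N}$. With a strong baseline, including nonnegative firing rates, it is at least of order $N\log N$. For the triplet rule, neither capacity depends on the noise within the classes.

We have not proved a matching upper bound for a strong baseline. There the averaged objective has a whole sphere of maxima, and the contraction used in Case 2 is not available. We also give no bound on the number of samples, and we do not show that a network of such neurons covers every class.

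\end{document}
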